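# Covariance cuts determine the error of generalized mean field inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing clusters for generalized mean field (GMF) inference by graph partitioning presumes that some cut weight measures the error of the approximation. We identify such a weight for attractive binary models with positive fields. Give each edge the affinity $\tanh(2\theta_{ij})\operatorname{Cov}(X_i,X_j)$. Then, for every clustering, the weight of the cut, the KL error and the total $\ell_1$ error of the marginals agree up to logarithmic factors and powers of the smallest field. There is no restriction on coupling strengths, degrees or cluster sizes. A single balanced MinCut is therefore nearly optimal for both errors. We show that every affinity matrix must lose factors of this kind. For arbitrary nonnegative fields, we obtain a combinatorial condition that is necessary and sufficient for GMF to be asymptotically exact.

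## 1 Introduction

Is the error of a cluster approximation really the weight of a cut? The GMF algorithm (Xing et al., 2003) treats disjoint clusters exactly and replaces the edges between them by mean fields. Xing, Jordan and Russell (2004) proposed choosing the clusters by a balanced minimum cut, a heuristic that is now also used to divide problems for Ising machines (Delacour et al., 2026). They bounded the KL error between two multiples of the total coupling that is cut. For pairwise models, however, their lower constant is zero, so the bound cannot show that one clustering is better than another. They also observed that tight likelihood bounds go together with accurate marginals, and regarded a clustering criterion for the marginals as a distant goal.

Much more is now known about upper bounds. Basak and Mukherjee (2017), Jain et al. (2018, 2019), Eldan (2020) and Augeri (2021) control the naive mean field error by norms of the coupling matrix. Augeri's bound on $n$ nodes is $O(\sqrt n\,\|\theta\|_F)$. These results apply to GMF as well, but they give no lower bound for a given model. For a Gaussian log-determinant, Hoxha and Paulin (2026) bound the error of a block partition on both sides, with a gap equal to the square of a condition number. Plummer (2026) shows that the bias of block-additive statistics is of second order in $\log(q/p)$, with constants that depend on its integrability.

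In this paper we give a two-sided bound for each attractive model with positive fields and each clustering, at every coupling strength. It covers the marginals as well as the KL divergence, and so proves the observed link between them for this class of models. We then derive a guarantee for MinCut, a limit on what any affinity matrix can achieve, and a characterization of the ferromagnets on which mean field methods are asymptotically exact.

## 2 The GMF approximation for attractive models

Let $V=\{1,\dots,n\}$ and

$$p(x)=\frac1Z\exp\Big\{\sum_{ij}\theta_{ij}x_ix_j+\sum_i h_ix_i\Big\},\qquad x\in\{-1,1\}^V,$$

where $ij$ runs over unordered pairs of distinct nodes. We call $p$ a *ferromagnet* if all couplings $\theta_{ij}$ and all fields $h_i$ are nonnegative.

A clustering is a partition of $V$ into sets $V_1,\dots,V_k$. Let $F$ be the set of pairs that it separates. The *GMF approximation* $q$ minimizes $\mathrm{KL}(q\|p)$ among distributions under which the clusters are independent. Write $m_i=E_pX_i$ and $\mu_i=E_qX_i$. Each factor of $q$ is the model restricted to one cluster, with the fields

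$$h_i+\sum_{j:\,ij\in F}\theta_{ij}\mu_j. \tag{1}$$

The GMF algorithm iterates these equations. For a ferromagnet with positive fields the minimizer is unique, and the algorithm converges to it from $\mu\equiv1$ (Appendix A.5).

We study two errors:

$$\Delta=\mathrm{KL}(q\|p),\qquad \varepsilon=\sum_i|\mu_i-m_i|.$$

The first is the gap in the variational lower bound on $\log Z$. The second is the total $\ell_1$ error of the singleton marginals. Throughout, $C$ and $c$ denote positive absolute constants.

## 3 Two-sided bounds on the GMF error

Define the *covariance affinity* and its cut weight by

$$a_{ij}=\tanh(2\theta_{ij})\operatorname{Cov}_p(X_i,X_j),\qquad W=\sum_{ij\in F}a_{ij}.$$

The matrix $(a_{ij})$ does not depend on the clustering. If $W=0$ in a ferromagnet, then no positive coupling is cut and both errors vanish.

**Theorem 1 (Covariance cut bound)**: *Let $p$ be a ferromagnet with $h_i\ge\eta$ for all $i$, where $0<\eta\le1$. For any clustering with $W>0$, put $L=\log\big(8n/(\eta^2W)\big)$. Then*

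$$\Delta\le CL\,W,\qquad W\le \frac{CL^2}{\eta^5}\,\varepsilon,\qquad \varepsilon\le\frac{CL^2}{\eta}\,\Delta. \tag{2}$$

*In particular,*

$$\frac{c\,\eta^6}{L^4}\,W\le\Delta\le CL\,W,\qquad \frac{c\,\eta^5}{L^2}\,W\le\varepsilon\le\frac{CL^3}{\eta}\,W. \tag{3}$$

The proof is in Appendix A. For fixed $\eta$, the factor $L$ is $O(\log n)$ unless $W$ is superpolynomially small, and it is bounded when $W$ is proportional to $n$. No weak-dependence condition is assumed.

The relation between $\varepsilon$ and $\Delta$ is linear in both directions, up to logarithms. Pinsker's inequality and its relatives give only one direction, and they lose a square root.

## 4 Choosing clusters by graph partitioning

### 4.1 A guarantee for balanced MinCut

Suppose that $k$ divides $n$. Let $\Delta^*$ and $\varepsilon^*$ be the smallest errors attained by partitions into $k$ equal clusters. The two minima may be attained by different partitions.

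**Corollary 1 (Near-optimal clustering)**: *Fix $\delta>0$. Given a model as in Theorem 1, a number $k$ and a tolerance $\xi\in(0,1)$, a randomized algorithm runs in time polynomial in the input size and $1/\xi$ and returns $k$ clusters of size at most $(1+\delta)n/k$. With probability at least $3/4$ they satisfy both*

$$\Delta\le C_\delta(\Lambda/\eta)^6(\Delta^*+\xi)\quad\text{and}\quad\varepsilon\le C_\delta(\Lambda/\eta)^6(\varepsilon^*+\xi),$$

*where $\Lambda=\log(8n/(\eta\xi))$. For $k=2$ the clusters can be taken exactly equal.*

**Proof.** A ferromagnet can be sampled approximately in polynomial time (Randall and Wilson, 1999), with the fields represented by one extra spin. We can therefore estimate each $a_{ij}$ by a nonnegative number to within $\xi/n^2$.

The polynomial-time algorithm of Feldmann and Foschini (2015) finds clusters of the stated size whose cut is at most $O(\log n)$ times that of the best equipartition. Räcke (2008) achieves this ratio with exact balance for $k=2$. The output thus has $W\le C_\delta\Lambda(W^*+\xi)$, where $W^*$ is the least weight of an equipartition.

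If $W\ge\xi$ then $L\le2\Lambda$. In general $L\le2\Lambda+\max\{0,\log(\xi/W)\}$. Hence (3) gives, for every clustering,

$$W\le\xi+C\min\{\eta^{-6}\Lambda^4\Delta,\ \eta^{-5}\Lambda^2\varepsilon\},\qquad \Delta\le C\Lambda(W+\xi),\qquad\varepsilon\le C\eta^{-1}\Lambda^3(W+\xi).$$

Apply the first inequality to the two optimal partitions and the other two to the output. ∎

### 4.2 Other weight matrices

The affinities $1$, $\theta_{ij}$ and $1/\theta_{ij}$ tested by Xing et al. (2004) ignore the fields, and this rules out a guarantee of the same kind. Take three disjoint edges on six nodes, with positive couplings and unit fields. The chosen bisection cuts some edge $e$. Now send the fields at the ends of a different edge $e'$ to infinity. The chosen bisection does not change, and its error stays bounded away from zero. The error of cutting only $e'$ tends to zero.

The next result applies to every affinity matrix, however it is computed from the model.

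**Theorem 2 (Limits of graph cuts)**: *Let $\ell$ be even, let $n=4\ell$, and let $K$ be a set of $\ell$ nodes. Fix real fields with $H=\sum_{i\in K}h_i\ge0$. There are nonnegative couplings with the following properties.*

1. *Every bisection has $\Delta=0$ or $\Delta\ge e^{-2H}/2$.*
2. *If the cut weights $W_b$ of nonnegative affinities $b_{ij}$ satisfy $W_b\le\Delta\le\kappa W_b$ for all bisections, then $\kappa\ge\ell/8$.*

The proof is in Appendix B. Take $h\equiv\eta$ and $\ell\ge\eta^{-1}\log n$. Property 1 and $\Delta\le CLW$ give $L\le C\eta\ell$ for every bisection with $W>0$, so $\kappa\ge cL/\eta$. A gap polynomial in $L/\eta$ is thus unavoidable in the KL bound.

Next take zero fields, or fields $\pm1$ that cancel on $K$. Then $\kappa\ge n/32$, although every nonzero error is at least $1/2$. So no affinity matrix extends Theorem 1 to zero fields or to fields of mixed sign.

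## 5 Asymptotic results

If we only ask whether the error per node vanishes, we need neither positive fields nor covariances. Write $h(K)=\sum_{j\in K}h_j$, and let $\theta(\partial K)$ be the total coupling between $K$ and its complement. Put

$$\lambda_i=\min_{K\ni i}\big\{|K|+h(K)+\theta(\partial K)\big\},\qquad \widehat W=\sum_{ij\in F}\tanh^2(2\theta_{ij})\,e^{-\lambda_i-\lambda_j}.$$

Each $\lambda_i$ is the value of one minimum $s$–$t$ cut, so $\widehat W$ is computed without any inference.

**Theorem 3 (Asymptotic exactness)**: *For any sequence of ferromagnets and clusterings, $\Delta/n\to0$ if and only if $\widehat W/n\to0$. This condition is unchanged when all parameters are multiplied by a fixed $\beta>0$.*

The proof is in Appendix C. In particular, GMF is asymptotically exact either at all temperatures or at none.

Since $\widehat W\le4\sum_F\theta_{ij}^2$, singleton clusters recover, for ferromagnets, the sufficient condition $\|\theta\|_F^2=o(n)$ of Basak and Mukherjee (2017) and Jain et al. (2018). Theorem 3 shows that this condition is also necessary when the fields and weighted degrees are bounded, and it gives the exact replacement when they are not.

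## 6 Discussion

For attractive models with positive fields, one cut governs both the likelihood bound and the marginals of GMF. Xing et al. (2004) suggested weighting edges by expected potentials. Theorem 1 shows that a version of this idea succeeds once the potential is centered and the coupling is saturated.

Several questions remain. The best possible gap in the KL bound lies between the orders $L/\eta$ and $L^5/\eta^6$, and we have not determined the exponents. Corollary 1 samples from the model, so it selects a good approximating family but does not make inference cheaper. The weights of Section 5 avoid sampling, but their guarantee is only asymptotic. Finally, our proof passes through a hypergraph cut, namely the expected number of random-current components that the clustering splits. Theorem 2 does not exclude that this quantity determines $\Delta$ at zero field. We do not know whether it does.

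## A Proof of the covariance cut bound

### A.1 Correlation inequalities

Write $c_{ij}=\operatorname{Cov}_p(X_i,X_j)$ and $\tau_{ij}=\tanh2\theta_{ij}$. We use four classical facts. In each of them $p$ is a ferromagnet.

- **(G)** Each moment $E_p\prod_{i\in S}X_i$ is nonnegative and nondecreasing in every coupling and field (Griffiths, 1967; Kelly and Sherman, 1968).
- **(FKG)** Under a positive log-supermodular distribution on a Boolean lattice, such as $p$, increasing functions have nonnegative covariance (Fortuin et al., 1971).
- **(GHS)** Each $c_{ij}$, including $c_{ii}$, is nonincreasing in every field (Griffiths et al., 1970).
- **(LY)** If all $h_i\ge\eta\ge0$, the polynomial $E_p\,\zeta^{\#\{i:X_i=-1\}}$ has no zeros in $|\zeta|<e^{2\eta}$ (Lee and Yang, 1952).

We need three consequences. First, let $m_i(z)$ be the mean after $z$ is added to every field. It is concave by (GHS), so

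$$\sum_jc_{ij}\le\frac{1-m_i(-s)}{s}\le\frac1s\qquad\text{for }0<s\le\min_jh_j. \tag{4}$$

Hence $W\le n/(2\eta)$ and $L\ge\log(16/\eta)$.

Second,

$$c_{ij}\ge\tau_{ij}\,p(X_i=X_j=-1). \tag{5}$$

Indeed, in terms of the marginal of the pair, $c_{ij}=4(p_{++}p_{--}-p_{+-}p_{-+})$. Applying (FKG) with the edge $ij$ removed gives $p_{++}p_{--}\ge e^{4\theta_{ij}}p_{+-}p_{-+}$. Also $p_{++}\ge1/4$ and $1-e^{-4\theta_{ij}}\ge\tau_{ij}$, which proves (5).

Third, let $Z(S)$ be the partition function of a ferromagnet restricted to the node set $S$.

- **(R)** For fixed $K\subseteq S$, the ratio $Z(S)/Z(S\setminus K)$ is nondecreasing in every parameter and in $S$. In particular, $Z(\cdot)$ is log-supermodular.

To see this, differentiate the logarithm of the ratio in a parameter. The result is a moment on $S$, or a moment on $S$ minus the same moment on $S\setminus K$. Both are nonnegative by (G). Enlarging $S$ amounts to adding isolated nodes and then raising their couplings.

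### A.2 The cut bounds the KL error

Let $S$ be the set of endpoints of pairs in $F$ with $\theta_{ij}>L$. Let $p'$ be $p$ conditioned on $X_S\equiv1$, and let $q'$ be the product of the cluster marginals of $p'$. Since $p'$ and $q'$ agree on each cluster,

$$\mathrm{KL}(q'\|p')+\mathrm{KL}(p'\|q')=\sum_{ij\in F}\theta_{ij}\operatorname{Cov}_{p'}(X_i,X_j).$$

The terms with $\theta_{ij}>L$ vanish. In the others, $\theta_{ij}\le2L\tau_{ij}$, and the covariance is at most $c_{ij}$ by (GHS), because conditioning sends the fields on $S$ to infinity. The sum is thus at most $2LW$.

For $i\in S$ choose $ij\in F$ with $\theta_{ij}>L$. By (G), $EX_iX_j\ge\tanh\theta_{ij}$, so $p(X_i\ne X_j)\le e^{-2L}$. Together with (5), this gives $p(X_i=-1)\le2a_{ij}+e^{-2L}$. Using (FKG) and $p(X_i=-1)\le1/2$,

$$-\log p(X_S\equiv1)\le2\sum_{i\in S}p(X_i=-1)\le8W+2ne^{-2L}\le9W.$$

Therefore $\Delta\le\mathrm{KL}(q'\|p')-\log p(X_S\equiv1)\le(2L+9)W$. This is the first inequality in (2).

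### A.3 Two copies of the model

We use duplicated variables, as in Lebowitz (1974). For two configurations $x,x'$, put $u=(x+x')/2$ and $v=(x-x')/2$, and let $U=\{i:x_i\ne x_i'\}$. For $t\in[0,1]$ define

$$P_t(x,x')\propto p(x)\,p(x')\exp\Big\{-2(1-t)\sum_{ij\in F}\theta_{ij}v_iv_j\Big\},$$

with expectation $E_t$. Given $U$, the variables $u$ and $v$ form two independent ferromagnets:

- $u$ lives on $V\setminus U$, with couplings $2\theta$ and fields $2h$. Call its partition function $A(V\setminus U)$.
- $v$ lives on $U$, with zero field and with couplings $2\theta$, multiplied by $t$ on $F$. Call its partition function $Y_t(U)$.

Write $\langle\cdot\rangle_{U,t}$ for expectation given $U$. The law $P_t(U)\propto A(V\setminus U)Y_t(U)$ is log-supermodular by (R). By (G), each term of

$$b_t(U)=\partial_t\log Y_t(U)=\sum_{ij\in F}2\theta_{ij}\langle v_iv_j\rangle_{U,t}$$

is increasing in $U$. So (FKG) gives

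$$\frac d{dt}E_tf(U)=\operatorname{Cov}_t(f,b_t)\ge0\qquad\text{for every increasing }f. \tag{6}$$

Put $D=E_1|U|-E_0|U|$ and $m_i'=E_0x_i$.

**Lemma 1.** *For every ferromagnet, $m_i'\ge m_i$. If all fields are at least $\eta$, then $\sum_i(m_i'-m_i)\ge D\tanh2\eta$.*

**Proof.** We have $E_tx_i=E_tu_i$. The quantity $\langle u_i\rangle_{U,t}$ does not depend on $t$, and it is zero when $i\in U$. When $i\notin U$, it is at least $\tanh2h_i$ and decreasing in $U$, by (G). Hence $\langle u_i\rangle_{U,t}+\tanh(2h_i)\mathbf 1\{i\in U\}$ is a decreasing function of $U$. By (6),

$$m_i'-m_i\ge\tanh(2h_i)\big(P_1(i\in U)-P_0(i\in U)\big)\ge0.$$

Sum over $i$. ∎

**Lemma 2.** $D\ge E_0\int_0^1b_t(U)\,dt$.

**Proof.** By (6), $P_t(i\in U)\le P_1(i\in U)\le1/2$. The increasing function $g(U)=\langle v_iv_j\rangle_{U,t}$ vanishes unless $i,j\in U$. Write $|U|$ as a sum of indicators, and use (FKG) to discard all but those of $i$ and $j$. This gives

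$$\operatorname{Cov}_t(|U|,g)\ge\big(P_t(i\notin U)+P_t(j\notin U)\big)E_tg\ge E_tg.$$

Thus $\frac d{dt}E_t|U|\ge E_tb_t\ge E_0b_t$, where the last step is (6) for the fixed function $b_t$. Integrate over $t$. ∎

### A.4 Counting components that cross the cut

We expand $Y_t$ in random currents (Griffiths et al., 1970; Aizenman, 1982). A *current* $\omega$ on $U$ assigns a nonnegative integer to each pair in $U$, with an even total at every node. Expanding the exponentials and summing over the spins gives

$$Y_t(U)=2^{|U|}\sum_\omega t^{M(\omega)}w(\omega),\qquad w(\omega)=\prod_{ij}\frac{(2\theta_{ij})^{\omega_{ij}}}{\omega_{ij}!},\qquad M(\omega)=\sum_{ij\in F}\omega_{ij}.$$

Normalizing these weights defines a random current. Let $\gamma$ be a nonzero current with connected support and node set $K=K_\gamma$. If $K\subseteq U$, the probability that $\gamma$ is a component of the random current is

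$$\rho_{U,t}(\gamma)=t^{M(\gamma)}w(\gamma)\,2^{|K|}\,\frac{Y_t(U\setminus K)}{Y_t(U)}. \tag{7}$$

Otherwise it is zero. Let $N(U)=\sum_{\gamma:M(\gamma)\ge1}\rho_{U,1}(\gamma)$ be the expected number of components that cross the cut.

**Lemma 3.** $E_1N(U)\le2D$.

**Proof.** By (7) and (R), $\rho_{U,t}(\gamma)\ge t^{M(\gamma)}\rho_{U,1}(\gamma)$. Therefore

$$b_t(U)=\frac1t\sum_\gamma M(\gamma)\rho_{U,t}(\gamma)\ge\sum_\gamma M(\gamma)\,t^{M(\gamma)-1}\rho_{U,1}(\gamma).$$

The right side integrates to $N(U)$, so Lemma 2 gives $E_0N\le D$.

Next, $N(U)\le N(U\setminus\{i\})+1$. Indeed, the components that contain $i$ have total probability at most one, and by (R) the probability of any other component can only rise when $i$ is removed. Thus $|U|-N(U)$ is increasing, and (6) gives $E_1N-E_0N\le D$. ∎

**Lemma 4.** $W\le64L^2\eta^{-4}E_1N(U)$.

**Proof.** Take $t=1$ and $i,j\in U$ with $\theta_{ij}>0$. Put $g=\langle v_iv_j\rangle_{U,1}$, so that $g\ge\tau_{ij}$ by (G). The probability that $\omega_{ij}>0$ is

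$$1-\langle e^{-2\theta_{ij}v_iv_j}\rangle_{U,1}=g\sinh2\theta_{ij}-(\cosh2\theta_{ij}-1)\ge g\tanh\theta_{ij}\ge g\tau_{ij}/2.$$

For the first inequality we multiplied the subtracted term by $g/\tau_{ij}\ge1$. Now average over $U$ and use $E_1v_iv_j=c_{ij}/2$. This gives

$$\frac W4\le\sum_\gamma e(\gamma)\rho(\gamma), \tag{8}$$

where $\rho(\gamma)=E_1\rho_{U,1}(\gamma)$, and $e(\gamma)\le|K_\gamma|^2/2$ counts the pairs of $F$ in the support of $\gamma$.

We next show that large components are rare. For every node set $S$ we have $\sum_{U\subseteq S}A(S\setminus U)Y_1(U)=Z(S)^2$. Hence (7) yields

$$\rho(\gamma)=w(\gamma)\,2^{|K|}\big(Z(V\setminus K)/Z(V)\big)^2.$$

Setting the fields on $K$ to zero leaves $Z(V\setminus K)$ unchanged. It divides $Z(V)$ by at least $(\cosh\eta)^{|K|}$, as one sees by expanding $e^{h_ix_i}=\cosh h_i+x_i\sinh h_i$ and using (G). Setting the remaining fields to zero can only raise $\rho(\gamma)$, by (R). Since $\cosh^2\eta\ge e^{\eta^2/2}$, we obtain

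$$\rho(\gamma)\le e^{-\eta^2|K_\gamma|/2}\rho^\circ(\gamma),$$

where $\rho^\circ$ refers to the model with zero field. Components are disjoint, so $\sum_\gamma|K_\gamma|\rho^\circ(\gamma)\le n$.

Let $\ell=4L/\eta^2$. The terms of (8) with $|K_\gamma|>\ell$ contribute at most

$$\frac n2\sup_{r>\ell}re^{-\eta^2r/2}\le\frac n{\eta^2}e^{-\eta^2\ell/4}=\frac W8.$$

The other terms contribute at most $(\ell^2/2)E_1N$. Hence $W\le4\ell^2E_1N$. ∎

### A.5 The marginal error bounds the cut

We pass from two copies to GMF by a cluster version of the blow-up used by Jain et al. (2018). Let $H_{\rm in}(x)$ be the exponent of $p$ with the terms in $F$ removed. Define a ferromagnet on $R$ copies of $V$ by

$$p_R(x^1,\dots,x^R)=\frac1{Z_R}\exp\Big\{\sum_rH_{\rm in}(x^r)+R\sum_{ij\in F}\theta_{ij}\bar x_i\bar x_j\Big\},\qquad\bar x=\frac1R\sum_rx^r.$$

Put $\Phi_R=R^{-1}\log Z_R$ and $m^{(R)}=E_{p_R}\bar x$. Then $p_1=p$ and $p_2=P_0$. More generally, the construction of $P_0$ applied to $p_R$, with clusters $V_a\times\{1,\dots,R\}$, gives $p_{2R}$. From now on $R$ is a power of two. By Lemma 1,

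$$m=m^{(1)}\le m'=m^{(2)}\le m^{(4)}\le\cdots. \tag{9}$$

Call the limit $m^{(\infty)}$.

Group the configurations of $p_R$ by the empirical distributions $q_a$ of the $R$ copies on the clusters $V_a$. For a fixed model there are polynomially many groups. Each has total weight $\exp\{R\,\mathcal L(\prod_aq_a)+O(\log R)\}$, where $\mathcal L(q)=\log Z-\mathrm{KL}(q\|p)$. The empirical distributions become dense and $\mathcal L$ is continuous, so

$$\Phi_R\to\Phi_*:=\log Z-\Delta. \tag{10}$$

Both (9) and (10) hold for every ferromagnet.

Now assume that all fields are at least $\eta$, and change one field $h_i$ by $z$, where $|z|\le\eta/2$. Applying (4) to $p_R$ bounds the second derivative of $\Phi_R$ in $h_i$ by $2/\eta$ on this interval. Taylor's theorem and (10) then give

$$\Phi_*(h+ze_i)\le\Phi_*(h)+zm_i^{(\infty)}+z^2/\eta.$$

On the other hand, using a minimizer $q$ for $h$ as a trial distribution gives $\Phi_*(h+ze_i)\ge\Phi_*(h)+z\mu_i$. Since $z$ can have either sign, $\mu=m^{(\infty)}$. In particular, $q$ is unique by (1), and

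$$\varepsilon=\lim_R\sum_i(m_i^{(R)}-m_i)\ge\sum_i(m_i'-m_i). \tag{11}$$

Lemmas 1, 3 and 4, with $\tanh2\eta\ge\eta/2$, now give the second inequality in (2):

$$\varepsilon\ge\frac{\eta^5W}{256L^2}. \tag{12}$$

The sign $\mu\ge m$ has a long history. It is due to Thompson (1971) for single nodes. Siu (1984) treats small clusters, and Vigfusson (1985) gives related bounds. What we need is the quantitative statement (12).

We also verify the convergence claim of Section 2, by a concavity argument like that of Koehler (2019). Let $T(\nu)$ be the vector of cluster means under the fields (1), with $\nu\ge0$ in place of $\mu$. The map $T$ is monotone by (G) and concave along rays by (GHS), and $T(0)>0$. If two nonnegative fixed points satisfy $\nu'\ge s\nu$ with $0\le s<1$, then $\nu'\ge T(s\nu)\ge s\nu+(1-s)T(0)$, so $s$ can be increased. Hence $\nu'\ge\nu$, and by symmetry $\mu$ is the only nonnegative fixed point. The updates started from the all-ones vector decrease to it.

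### A.6 The KL error bounds the marginal error

We truncate the Taylor series of a log partition function in a zero-free disc, as in Barvinok (2016). Let $f_R(z)$ be $\Phi_1-\Phi_R$ after $z\ge0$ is added to every field. By (9) applied at the shifted fields,

$$f_R'(z)=-\sum_i\big(m_i^{(R)}(z)-m_i(z)\big)\in[-n,0].$$

As $z\to\infty$ the all-ones configuration dominates both models, so $f_R(z)\to0$. Thus $0\le f_R(z)\le f_R(0)$.

Substitute $e^{-2z}=1-\eta y$. Let $\zeta_1,\dots,\zeta_{nR}$ be the zeros of the polynomial in (LY) for $p_R$. Then

$$\Phi_R(h+z)=\Phi_R(h)+nz+\frac1R\sum_{j=1}^{nR}\log\Big(1-\frac{\eta y}{1-\zeta_j}\Big),\qquad|1-\zeta_j|\ge2\eta.$$

So $f_R$ is a power series in $y$ whose coefficient of $y^r$ has modulus at most $2n2^{-r}$ for $r\ge1$. Its truncation at degree $d$ is therefore bounded in modulus by $f_R(0)+2n2^{-d}$ on $[0,1]$.

Markov's inequality for polynomials states that $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$ when $g$ has degree at most $d$. Apply it to the truncation at $y=0$, where $dy/dz=2/\eta$, and let $R\to\infty$. By (10) and (11),

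$$\varepsilon\le\frac{4d^2}\eta\,\Delta+\frac{8d^2n2^{-d}}\eta.$$

Take $d=\lceil20L\rceil$, and recall that $8n=\eta^2We^L$ and $L\ge\log(16/\eta)$. The last term equals $d^2\eta We^L2^{-d}$, which is at most $\eta^5W/(512L^2)$. By (12) this is at most $\varepsilon/2$. Hence $\varepsilon\le8d^2\Delta/\eta$, which is the third inequality in (2). Composing the three inequalities gives (3). ∎

## B Proof of the limits of graph cuts

Give every pair in $K$ the same coupling $\theta$, and leave all other nodes isolated. A bisection that keeps $K$ whole has $\Delta=0$.

For a bisection that splits $K$, we claim that $\Delta\to\Delta_0:=\log(1+e^{-2H})$ as $\theta\to\infty$. Conditioning on $X_K\equiv1$ gives the upper bound. For the lower bound, take a convergent subsequence of minimizers. By lower semicontinuity of KL, the limit is supported on configurations that are constant on $K$. It is also a product across the split, so it is deterministic on $K$. Its divergence from the limiting model is then at least $\Delta_0$.

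Fix $\theta$ so large that every splitting bisection has $\frac34\Delta_0\le\Delta\le\frac32\Delta_0$. Property 1 follows from $\Delta_0\ge e^{-2H}\log2$.

Every pair not contained in $K$ is separated by some bisection that keeps $K$ whole, so its affinity is zero. Let $B$ be the total affinity inside $K$. By averaging, some bisection that splits $K$ in half has $W_b\ge B/2$, and some bisection that splits off one node of $K$ has $W_b\le2B/\ell$. The first gives $B\le3\Delta_0$. The second then gives $\frac34\Delta_0\le6\kappa\Delta_0/\ell$, that is, $\kappa\ge\ell/8$. ∎

## C Proof of the asymptotic exactness theorem

Write $\Delta(z)$ and $W(z)$ for the model with $z$ added to every field.

**Shifting the field.** By (10), $\Delta(z)=\lim_Rf_R(z)$. The bound on $f_R'$ in Appendix A.6 holds for all ferromagnets, so $\Delta(z)$ is nonincreasing and $n$-Lipschitz.

Expand $f_R$ in $\zeta=e^{-2z}$ about $\zeta=0$, using (LY) with $\eta=0$. The constant term vanishes, and the other coefficients have modulus at most $2n$. Passing to a subsequence in $R$ gives

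$$\Delta(z)/n=\sum_{r\ge1}\alpha_re^{-2rz}\quad(z>0),\qquad|\alpha_r|\le2.$$

Suppose that $\Delta(3)/n\to0$ along the sequence of models. Every coefficientwise subsequential limit of these series vanishes for $z\ge3$, and is therefore identically zero. So $\Delta(z)/n\to0$ for every $z>0$. Since $\Delta(3)\le\Delta(0)\le\Delta(z)+nz$, we conclude that $\Delta(0)/n\to0$ if and only if $\Delta(3)/n\to0$. By Theorem 1 with $\eta=1$, this holds if and only if $W(3)/n\to0$. It remains to compare $W(3)$ with $\widehat W$.

**An upper bound on $W(3)$.** Represent the fields as couplings to an extra node. In the random-cluster representation, $m_i$ is the probability that $i$ is connected to that node. The random-cluster measure dominates independent percolation in which an edge of coupling $J$ is open with probability $\tanh J\ge1-e^{-J}$ (Grimmett, 2006, Chapters 1 and 3).

Let $\pi_\theta(K)$ be the probability that $K$ is connected by its internal edges when these are open with probabilities $1-e^{-\theta_{jk}}$. Summing over the component of $i$ within $V$ gives

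$$1-m_i(2)\le\sum_{K\ni i}\pi_\theta(K)\,e^{-\theta(\partial K)-h(K)-2|K|}.$$

Passing from $\theta$ to $\theta/2$ retains each open edge independently with probability at least $1/2$. Considering a spanning tree, we get $\pi_\theta(K)\le2^{|K|}\pi_{\theta/2}(K)$. Moreover $\sum_{K\ni i}\pi_{\theta/2}(K)e^{-\theta(\partial K)/2}=1$. Hence $1-m_i(2)\le e^{-\lambda_i/2}$.

From here on, $p$ and $c_{ij}$ refer to the shift $z=3$. By (4) with $s=1$, we have $\sum_jc_{ij}\le e^{-\lambda_i/2}$. Put $\sigma_{ij}=\lambda_i+\lambda_j$ and $y_{ij}=c_{ij}e^{\sigma_{ij}/4}$. Then $y_{ij}\le1$. Also $\sum_{ij}y_{ij}\le n$, because $e^{\sigma_{ij}/4}\le(e^{\lambda_i/2}+e^{\lambda_j/2})/2$. Hölder's inequality gives

$$W(3)=\sum_F\tau_{ij}e^{-\sigma_{ij}/4}y_{ij}\le\Big(\sum_F\tau_{ij}^4e^{-\sigma_{ij}}y_{ij}\Big)^{1/4}n^{3/4}\le\widehat W^{1/4}n^{3/4}.$$

**A lower bound on $W(3)$.** Let $K$ attain the minimum that defines $\lambda_i$. Flipping the spins of $K$ changes the log weight of a configuration by at most $6\lambda_i$, so $p(X_i=-1)\ge e^{-6\lambda_i}/2$. By (5) and (FKG),

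$$W(3)\ge\tfrac14\sum_F\tau_{ij}^2e^{-6\sigma_{ij}}.$$

Also $\sum_j\tau_{ij}\le|K|+2\theta(\partial K)\le2\lambda_i$, so

$$\sum_{ij}\tau_{ij}^2e^{-\sigma_{ij}/2}\le\sum_i\lambda_ie^{-\lambda_i/2}\le n. \tag{13}$$

Hölder's inequality with weights $1/11$ and $10/11$ now gives $\widehat W\le(4W(3))^{1/11}n^{10/11}$. This proves the equivalence.

**Changing the temperature.** By (13), the pairs with $\sigma_{ij}>s$ contribute at most $ne^{-s/2}$ to $\widehat W$. Thus $\widehat W=o(n)$ if and only if

$$\sum_{ij\in F:\ \sigma_{ij}\le s}\tau_{ij}^2=o(n)\qquad\text{for every fixed }s.$$

Multiplying the parameters by $\beta$ changes each $\tau_{ij}$ and each $\lambda_i$ by a factor between $\min(1,\beta)$ and $\max(1,\beta)$. This preserves the condition. ∎

## References

M. Aizenman (1982). Geometric analysis of $\varphi^4$ fields and Ising models. *Comm. Math. Phys.* 86.

F. Augeri (2021). A transportation approach to the mean-field approximation. arXiv:1903.08021.

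A. Barvinok (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

A. Basak and S. Mukherjee (2017). Universality of the mean-field for the Potts model. *Probab. Theory Related Fields* 168.

C. Delacour et al. (2026). Probabilistic algorithms for Ising machines from optimization to generative AI. arXiv:2610.03972.

R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

A. Feldmann and L. Foschini (2015). Balanced partitions of trees and applications. *Algorithmica* 71.

C. Fortuin, P. Kasteleyn and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22.

R. Griffiths (1967). Correlations in Ising ferromagnets I, II. *J. Math. Phys.* 8.

R. Griffiths, C. Hurst and S. Sherman (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.* 11.

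G. Grimmett (2006). *The Random-Cluster Model*. Springer.

M. Hoxha and D. Paulin (2026). Geometry-aware block selection for sparse variational Gaussian processes. arXiv:2610.28256.

V. Jain, F. Koehler and E. Mossel (2018). The mean-field approximation: information inequalities, algorithms, and complexity. arXiv:1802.06126.

V. Jain, F. Koehler and A. Risteski (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. arXiv:1808.07226.

D. Kelly and S. Sherman (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.* 9.

F. Koehler (2019). Fast convergence of belief propagation to global optima: beyond correlation decay. arXiv:1905.09992.

J. Lebowitz (1974). GHS and other inequalities. *Comm. Math. Phys.* 35.

T. D. Lee and C. N. Yang (1952). Statistical theory of equations of state and phase transitions II. *Phys. Rev.* 87.

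S. Plummer (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

H. Räcke (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.

D. Randall and D. Wilson (1999). Sampling spin configurations of an Ising system. *SODA*.

B. Siu (1984). *Upper Bounds on the Magnetization of Ferromagnetic Ising Models*. PhD thesis, Caltech.

C. Thompson (1971). Upper bounds for Ising model correlation functions. *Comm. Math. Phys.* 24.

J. Vigfusson (1985). New upper bounds for the magnetization in ferromagnetic one-component systems. *Lett. Math. Phys.* 10.

E. Xing, M. Jordan and S. Russell (2003). A generalized mean field algorithm for variational inference in exponential families. *UAI*. arXiv:1212.2512.

E. Xing, M. Jordan and S. Russell (2004). Graph partition strategies for generalized mean field inference. *UAI*. arXiv:1207.4156.
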